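\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\qv}[1]{\langle #1\rangle}
\title{\bf The Vanishing Delay Limit in Stochastic Optimal Control, and a Two-Thirds Law for Finite Control Domains with Transversal Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper studies stochastic optimal control problems whose drift, diffusion and running cost depend jointly on the state, the control and their delayed values, as the delay $\delta$ tends to zero. The control domain need not be convex. For bounded Lipschitz data and a compact control domain, the optimal value converges. Its limit is in general not the value of the problem without delay: it solves a Bellman equation whose Hamiltonian is a minimal mean over cycles of control values. Suppose further that the control domain is finite, the data are smooth, the noise is nondegenerate, and either the state is scalar or the diffusion is free of controls. Then the error is $O(\delta^{1/2})$. Under transversality conditions on the switching set of the limit equation, it equals $\Lambda\delta^{2/3}+o(\delta^{2/3})$. The constant $\Lambda\geq0$ is an explicit integral against local time, and hysteresis feedbacks attain it to any prescribed accuracy. When the diffusion is controlled, these feedbacks move gradually to the regime with the larger variance and return from it at once.

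\vspace{2mm}
\noindent{\bf Keywords:}\quad Stochastic optimal control; stochastic differential delay equations; nonconvex control domain; small delay; minimum cycle mean; local time

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 34K50, 49L20, 60J55

\section{Introduction}

In many stochastic systems a decision acts twice, first when it is taken and again after a lag $\delta$. The state then obeys a {\it stochastic differential delay equation} (SDDE for short), and the control problem is infinite dimensional. Much of the theory concerns maximum principles. Without delay, the general principle is due to Peng \cite{Peng90}. With delay, \O ksendal and Sulem \cite{OS00} gave sufficient conditions, and Chen and Wu \cite{CW10} gave necessary conditions for convex control domains. Meng and Shi \cite{MS21} allowed a nonconvex domain and a diffusion depending on both $v(t)$ and $v(t-\delta)$. They required an additional adjoint process, which carries the cross term between the state and its delayed value, to vanish. Meng, Shi, Wang and Zhang \cite{MSWZ} removed this requirement. See also Guatteri and Masiero \cite{GM23} for general state delays and Li \cite{Li26} for forward-backward systems.

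These principles rarely reveal the optimal control or its cost. The maximum condition couples the decisions at $t-\delta$, $t$ and $t+\delta$, and the adjoint equations look into the future. An exact reduction to finite dimensions needs a special structure (see \cite{LR03}, \cite{FT15}), and the smoothing approach of Gozzi and Masiero \cite{GoM17} concerns linear dynamics with additive noise. If the delay is short, it is tempting to put $\delta=0$. Bonalli, H\'eriss\'e and Tr\'elat \cite{BHT19} justify this for a class of deterministic problems that are affine in $(v(t),v(t-\delta))$. For the model of \cite{MS21} it is wrong. Consider
\[
dX(t)=\big(v(t)+v(t-\delta)\big)dB(t),\quad X(0)=0,\quad v(t)\in\{-1,1\},\quad J=\E[1-\cos X(T)].
\]
The value is $1-e^{-2T}$ for $\delta=0$. It is $0$ for every $\delta>0$, because $v(t)=-v(t-\delta)$ cancels the noise.

In this paper we find the finite dimensional problem that does describe a short delay, and we use it to solve the delayed problem asymptotically. The contributions are the following.

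$\bullet$ For bounded Lipschitz data and a compact control domain, in any dimension, the value $V_\delta$ converges to $V(0,x_0)$ (Theorem \ref{thm-limit}). Here $V$ solves a Bellman equation in which one minimizes the mean of the Hamiltonian over cycles $w_0\to w_1\to\cdots\to w_0$ of control values.

$\bullet$ Let the control domain be finite, the data smooth and the noise nondegenerate. Let the state be scalar, with all coefficients depending on both delayed terms, or let the dimension be arbitrary and the diffusion free of controls. Then $V_\delta-V(0,x_0)=O(\delta^{1/2})$, and this order can be attained. Under the transversality assumption \textbf{(A3)} we prove that
\begin{equation}\label{intro}
V_\delta=V(0,x_0)+\delta^{2/3}\int\frac{\Theta(q)}{2\gamma^{1/3}}\Big(\frac{3\kappa}{4}\Big)^{2/3}d\nu+o(\delta^{2/3})
\end{equation}
(Theorem \ref{thm-main}). The integral runs over the points where exactly two cycles are optimal and they are disjoint. There $\kappa$ is the cost of a round trip between the cycles, $\gamma$ is the squared slope of the switching function, $q$ is the ratio of the two variances, and $\nu$ is an expected local time. The cross term between the state and its delayed value is shown to be of smaller order.

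$\bullet$ Under the same assumptions we construct feedbacks that attain the coefficient in (\ref{intro}) to any accuracy. The delay allows different lattices $t+\delta\mathbf Z$ to follow different cycles. When the diffusion is controlled, this freedom matters at the order $\delta^{2/3}$. It leads to a singular control problem with two free boundaries, which we solve, and to a factor $\Theta(q)<1$ for $q>1$.

Several ingredients come from elsewhere. Viewing a delayed control along the lattices $t+\delta\mathbf Z$ is classical, see Rosenblueth and Vinter \cite{RV91}. Minimal cycle means, critical graphs and shortest path potentials belong to max-plus spectral theory (\cite{Karp78}, \cite{BCOQ}), and $\kappa$ is a discrete form of the barrier of Mather \cite{Mather93}. A small switching cost is known to produce a hysteresis band of cube-root width (Dixit \cite{Dixit91}). The exponent $2/3$ and the use of a cell problem are familiar from small transaction costs (Soner and Touzi \cite{ST13}; Cai, Rosenbaum and Tankov \cite{CRT17}). Our model has no such cost among its data; the delay generates one. To our knowledge, the limit equation for this model, the expansion (\ref{intro}) and the cell problem of Section 5 are new.

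Section 2 recalls some tools. Section 3 formulates the problem and identifies the limit. Section 4 contains the estimates for a finite control domain, and Section 5 solves the cell problem. The feedbacks and the main theorem are in Section 6. Section 7 gives a solvable example, and Section 8 concludes.

\section{Preliminaries}

Let $B(\cdot)$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented filtration $\{\mathcal F_t\}$. Fix $T>0$ and $x_0\in\R^n$. We write $Q=[0,T]\times\R^n$ and $z=(t,x)$, and $\nabla$ is the gradient in $x$. Smooth functions with bounded derivatives of every order $\geq0$ form the class $C_b^\infty$. We also use the following spaces.

$\bullet$ $\mathbb L:=L^{n+1}(Q;e^{-|x|}dtdx)$.

$\bullet$ $\mathcal W$ consists of the bounded continuous $f$ on $Q$ such that $f_t,\nabla^2f\in\mathbb L$, and $\nabla f$ is bounded and is continuous for $t<T$.

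$\bullet$ $\mathcal D$ is the smallest class that contains $\mathcal W$ and is closed under sums, products and absolute values. It is then closed under finite minima.

The first result is the Evans--Krylov theorem, see \cite[Section 6.4]{Kry87}.

\begin{mypro}\label{pro-EK}
Let $(a_i,b_i,l_i)$ be a family of coefficients that is bounded in $C_b^\infty(Q)$, with $a_i$ uniformly positive definite, and let $h\in W^{3,\infty}(\R^n)$. Then
\[
V_t+\inf_i\big\{\tfrac12\tr(a_i\nabla^2V)+b_i\cdot\nabla V+l_i\big\}=0,\qquad V(T,\cdot)=h,
\]
has a unique solution with $V,V_t,\nabla V,\nabla^2V$ bounded and H\"older continuous on $Q$. The bounds depend only on $n,T$ and the bounds on the data.
\end{mypro}

In the next two statements, $X(\cdot)$ is an It\^o process starting at $x_0$, with bounded drift and with bounded, uniformly positive definite diffusion matrix. We put $Z(t)=(t,X(t))$. Constants depend on $X$ only through these bounds.

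\begin{mypro}[Krylov {\cite[Chapter 2]{Kry80}}]\label{pro-K}
We have $\E\int_0^T|f(Z(t))|dt\leq C\|f\|_{\mathbb L}$. It\^o's formula holds for continuous $f$ with $f_t,\nabla f,\nabla^2f\in L^{n+1}_{loc}(Q)$.
\end{mypro}

The estimate is usually stated without the weight. To obtain this form, apply it to each unit cube from the time at which $X$ first enters the cube, and use the Gaussian tail of $\sup_t|X(t)|$. In particular, for fixed $f\in\mathbb L$, the functions $f(Z(\cdot))$ are {\it uniformly integrable} on $\Omega\times[0,T]$ as $X$ varies.

\begin{mylem}\label{lem-D}
For $f\in\mathcal D$, we have $f(Z)=f(0,x_0)+M^f+A^f$, where $M^f$ is a continuous martingale with $d\qv{M^f}\leq Cdt$, and $A^f$ is continuous with $\E\int_0^T|dA^f|\leq C$. Moreover,
\begin{equation}\label{incr}
\E\int_0^{T-\tau}|f(Z(t+\tau))-f(Z(t))|^2dt\leq C\tau .
\end{equation}
For $f\in\mathcal W$, the densities $dA^f/dt$ exist and are uniformly integrable.
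\end{mylem}

\begin{proof}
For $f\in\mathcal W$ use Proposition \ref{pro-K}. The decomposition and its bounds pass to sums and products. They pass to $|f|$ by Tanaka's formula, since the expected local time is at most $2\|f\|_\infty+\E\int_0^T|dA^f|$. Finally, the increments satisfy $|\Delta f|^2\leq4|\Delta M^f|^2+4\|f\|_\infty|\Delta A^f|$, which gives (\ref{incr}).
\end{proof}

We write $\qv f$ for $\qv{M^f}$.

\begin{mypro}\label{pro-lin}
Let $\tilde a,\tilde b$ be bounded and measurable on $Q$, with $\tilde a$ uniformly positive definite. Suppose that $n=1$ or that $\tilde a$ is uniformly continuous. For each $f\in L^{n+1}(Q)$, the problem $\psi_t+\frac12\tr(\tilde a\nabla^2\psi)+\tilde b\cdot\nabla\psi=f$, $\psi(T,\cdot)=0$, has a solution in $W^{1,2}_{n+1}(Q)$. The stochastic equation with drift $\tilde b$ and diffusion matrix $\tilde a$ has a weak solution.
\end{mypro}

For continuous $\tilde a$ see \cite[Chapter 5]{Kry08}. For $n=1$, multiplication by $\psi_{xx}$ gives the a priori estimate, and the method of continuity applies. Weak existence is proved in \cite[Section 2.6]{Kry80}.

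\section{Problem formulation and the limit equation}

For $0<\delta<T$ we consider the model of \cite{MS21}:
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=b(t,X(t),X(t-\delta),v(t),v(t-\delta))dt\\
&\quad+\sigma(t,X(t),X(t-\delta),v(t),v(t-\delta))dB(t),\quad t\in[0,T],\\
X(0)&=x_0,\qquad X(t)=\varphi(t),\ v(t)=v_0(t),\quad t\in[-\delta,0),
\end{aligned}\right.
\end{equation}
with the cost functional
\begin{equation}
J_\delta(v(\cdot))=\E\bigg[\int_0^Tl(t,X(t),X(t-\delta),v(t),v(t-\delta))dt+h(X(T))\bigg].
\end{equation}
The initial paths $\varphi,v_0$ are deterministic and measurable, and they may depend on $\delta$. Admissible controls are the progressively measurable $\U$-valued processes, and $V_\delta:=\inf J_\delta$. The arguments of $b,\sigma,l$ are denoted by $(t,x,y,v,w)$, and $a:=\sigma\sigma^\top$. Constants $C$ never depend on $\delta$ or on the control.

\vspace{1mm}
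\textbf{(A1)} $\U$ is a compact metric space. The functions $b,\sigma,l,h$ are bounded and continuous, and they are Lipschitz in $(t,x,y)$ uniformly in $(v,w)$.
\vspace{1mm}

We regard $\U$ as a complete directed graph with loops. An {\it edge} $e=(w,v)$ leads from the delayed value $w$ to the current value $v$. A control produces the edges $e(t):=(v(t-\delta),v(t))$, and $e(t),e(t+\delta),e(t+2\delta),\dots$ is a walk. A {\it cycle} $c$ is a closed walk without repeated vertices, taken up to rotation, and $|c|\geq1$ is its length. The edges of any closed walk can be partitioned into cycles.

For $\phi=b,\sigma,a,l$ and $e=(w,v)$, put $\phi_e(t,x):=\phi(t,x,x,v,w)$, and let
\[
\mathcal L_e:=\partial_t+b_e\cdot\nabla+\tfrac12\tr(a_e\nabla^2).
\]
For a quantity indexed by edges, the subscript $c$ denotes its mean over the edges of $c$. The {\it limit equation} is
\begin{equation}\label{HJB}
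\inf_{c\ \mathrm{cycle}}\big\{\mathcal L_cV+l_c\big\}=0\ \mbox{ in }[0,T)\times\R^n,\qquad V(T,\cdot)=h.
\end{equation}
The Bellman equation for $\delta=0$ is obtained by keeping only the loops.

Suppose that (\ref{HJB}) has a solution with the regularity of Proposition \ref{pro-EK}. Give the edge $e$ the weight $H_e(z):=\mathcal L_eV(z)+l_e(z)$, so that $\inf_cH_c=0$. It\^o's formula yields the variational identity
\begin{equation}\label{regret}
J_\delta(v(\cdot))-V(0,x_0)=\E\int_0^T\big[H_{e(t)}(Z(t))+\mathcal R(t)\big]dt,\qquad \E\int_0^T|\mathcal R(t)|dt\leq C\delta^{1/2}.
\end{equation}
Here $\mathcal R(t)$ is the change of $b\cdot\nabla V+\frac12\tr(a\nabla^2V)+l$ when the argument $y$ moves from $X(t)$ to $X(t-\delta)$. It is bounded by $C(1\wedge|X(t)-X(t-\delta)|)$.

\begin{mythm}\label{thm-limit}
Under \textbf{(A1)}, equation (\ref{HJB}) has a unique bounded uniformly continuous viscosity solution $V$, and $V_\delta\to V(0,x_0)$ as $\delta\to0$.
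\end{mythm}

\begin{proof}
First suppose that the data satisfy the hypotheses of Proposition \ref{pro-EK}. Fix an integer $N$ and cut $[0,T]$ into blocks $[t_j,t_j+N\delta)$. In (\ref{regret}), replace $Z(t)$ by $Z(t_j)$ on each block and discard the last incomplete block. The error is $o(1)$, uniformly in the control.

For $t\in[t_j,t_j+\delta)$, the walk $e(t),\dots,e(t+(N-1)\delta)$ is closed by one more edge. Closed walks have nonnegative weight, so this walk has weight at least $-\sup|H|$. Hence $\liminf V_\delta\geq V(0,x_0)-C/N$.

Conversely, let $\eta>0$. Choose a closed ball in which $X$ stays with probability at least $1-\eta$, for all controls. By compactness, there are finitely many cycles such that, at every $z$ with $x$ in this ball, one of them has $H_c(z)\leq\eta$. On each block choose such a cycle for $Z(t_j)$, if there is one, and go round it at the rate of one edge per time $\delta$. The walks above then have weight at most $N\eta+C_\eta$. Thus $\limsup V_\delta\leq V(0,x_0)+C\eta+TC_\eta/N$. Let $N\to\infty$ and then $\eta\to0$.

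In the general case, mollify the data in $(t,x,y)$ at scale $\eta$. Add $\eta\,dB'$ to (\ref{state}), where $B'$ is an independent $n$-dimensional Brownian motion. By Gronwall's inequality, every cost changes by at most $C\eta$. Letting the controls depend on $B'$ does not change the original value, as one sees by conditioning on $B'$. If $V^\eta$ solves the regularized equation (\ref{HJB}), the first part gives $\limsup_{\delta\to0}|V_\delta-V^\eta(0,x_0)|\leq C\eta$.

The same holds from every initial point in $Q$, with the same $C$. Hence $V^\eta$ converges uniformly to some $V$, and $V_\delta\to V(0,x_0)$. By stability, $V$ is a viscosity solution of (\ref{HJB}). The standard comparison theorem for Bellman equations \cite{CIL} gives uniqueness. It applies because $a_c$ has the factor $|c|^{-1/2}(\sigma_e)_{e\in c}$, which is bounded and Lipschitz in the Hilbert--Schmidt norm, uniformly in $c$.
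\end{proof}

\section{Estimates for a finite control domain}

From now on we impose the following assumption, which implies \textbf{(A1)}.

\vspace{1mm}
\textbf{(A2)} $\U$ is finite with at least two points, $b,\sigma,l$ are $C_b^\infty$ in $(t,x,y)$, $h\in W^{3,\infty}$, and $a$ is uniformly positive definite. Moreover, either (i) $n=1$, or (ii) $\sigma$ does not depend on $(v,w)$.
\vspace{1mm}

Proposition \ref{pro-EK} applies, so (\ref{regret}) holds. Write $a_e=\alpha_e\bar a$, where $(\alpha_e,\bar a)=(a_e,1)$ in case (i) and $(\alpha_e,\bar a)=(1,a_e)$ in case (ii). Define
\[
G_c:=H_c/\alpha_c\geq0,\qquad S_{cc'}:=G_c-G_{c'},
\]
and let $\Gamma(z)$ be the second smallest of the numbers $G_c(z)$, counted with multiplicity. A cycle is {\it critical} at $z$ if $H_c(z)=0$. Let $c^*(z)$ be the first critical cycle in a fixed ordering. It is the only one when $\Gamma(z)>0$.

\begin{mylem}\label{lem-reg}
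We have $S_{cc'}\in\mathcal W$ and $H_e,G_c\in\mathcal D$. In case (i), $V_x,V_{xx}\in\mathcal D$. In case (ii), $\nabla V$ and $\nabla^2V$ are H\"older continuous with exponents $1/4$ in $t$ and $1/2$ in $x$.
\end{mylem}

\begin{proof}
Mollify $h$ and replace $\min_c\xi_c$ in (\ref{HJB}) by
\[
-\eta\log\sum_ce^{-\xi_c/\eta}=\min_p\sum_cp_c(\xi_c+\eta\log p_c),
\]
where $p$ runs over probability vectors. The solutions $V^\eta$ satisfy the bounds of Proposition \ref{pro-EK} uniformly and converge to $V$. They belong to $C_b^\infty$ by Schauder theory. Each first derivative $f$ of $V^\eta$, in $t$ or in $x$, solves
\[
f_t+\tfrac12\tr(\tilde a\nabla^2f)+\tilde b\cdot\nabla f=g,
\]
where $(\tilde a,\tilde b)$ is pointwise a convex combination of the $(a_c,b_c)$ and $g$ is uniformly bounded. The terminal values are bounded in $W^{1,\infty}$, and in $W^{2,\infty}$ for the space derivatives.

In case (ii), $\tilde a=\bar a$. The $L^p$ estimates \cite[Chapter IV]{LSU} bound $\nabla V^\eta$ in $W^{1,2}_p([0,T]\times\mathsf B)$, for all $1<p<\infty$ and uniformly over unit balls $\mathsf B$. Sobolev embedding gives $\nabla V\in\mathcal W$ and the H\"older estimates.

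In case (i), $y=f_x$ solves the divergence form equation $y_t+(\frac12\tilde ay_x+\tilde by-g)_x=0$ with a bounded terminal value. The energy estimate with the weights $e^{-|x-x'|}$ bounds $y$ and $y_x$ in $L^2([0,T]\times\mathsf B)$, uniformly. The De Giorgi--Nash--Moser estimates \cite[Chapter III]{LSU} then bound $y$ on $Q$ and give a local H\"older estimate for $t<T$. Hence $V_t,V_x\in\mathcal W$.

Let $F_e:=V_t+b_eV_x+l_e$ in case (i) and $F_e:=b_e\cdot\nabla V+l_e$ in case (ii). Then $F_e\in\mathcal W$, and (\ref{HJB}) gives
\[
H_e=F_e-\alpha_e\min_c(F_c/\alpha_c),\qquad S_{cc'}=F_c/\alpha_c-F_{c'}/\alpha_{c'}.
\]
In case (i) also $V_{xx}=-2\min_c(F_c/\alpha_c)$. The assertions follow.
\end{proof}

A {\it window} is a random set $I\subset[0,T)$ that is a union of disjoint intervals $[\tau_i,\tau_i')$ whose endpoints are stopping times. Windows may depend on $\delta$, but we require that the expected number of nonempty intervals stays bounded as $\delta\to0$.

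\begin{mylem}\label{lem-tel}
Let $I$ be a window, and let $\xi(\cdot)$ be a progressively measurable process on $[-\delta,T]$ with values in a fixed finite set. If $D(\cdot,\xi)\in\mathcal D$ for each value $\xi$, then
\[
\E\int_I\big[D(Z(t),\xi(t))-D(Z(t),\xi(t-\delta))\big]dt=O(\delta).
\]
\end{mylem}

\begin{proof}
Shift the time in the second term. Up to an error $O(\delta)$ from the endpoints of $I$, we obtain
\[
-\E\int_0^{T-\delta}\one_I(t)\big[D(Z(t+\delta),\xi(t))-D(Z(t),\xi(t))\big]dt .
\]
Since $\one_I(t)$ and $\xi(t)$ are $\mathcal F_t$-measurable, the martingale increments of Lemma \ref{lem-D} contribute nothing. The finite variation parts contribute at most $C\delta$.
\end{proof}

For a function $D(z,w)$ and $e=(w,v)$, put $H_e^D(z):=H_e(z)+D(z,v)-D(z,w)$. This does not change the weight of a closed walk. By Lemma \ref{lem-tel}, if $D(\cdot,w)\in\mathcal D$ for all $w$, we may replace $H$ by $H^D$ on any window at the price $O(\delta)$.

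Let $\dd_z(w,o)$ be the least $H(z)$-weight of a walk from $w$ to $o$, with $\dd_z(o,o)=0$. It is a minimum over finitely many paths, so it belongs to $\mathcal D$ as a function of $z$. For $D=\dd_z(\cdot,o)$ we have $H^D\geq0$. If $e$ starts at $o$, then $H_e^D$ is the weight of a closed walk through $e$. Therefore $D^*(z,w):=|\U|^{-1}\sum_o\dd_z(w,o)$ and $H^*:=H^{D^*}$ satisfy
\begin{equation}\label{coercive}
H_e^*\geq|\U|^{-1}\min_{c\ni e}H_c\geq0,\qquad
\mathcal J:=\E\int_0^TH^*_{e(t)}(Z(t))dt=\E\int_0^TH_{e(t)}(Z(t))dt+O(\delta).
\end{equation}

We call $z$ a {\it connected point} if the union of its critical cycles is a connected graph. We call $z=(t,x)$ a {\it barrier point} if $t<T$, exactly two cycles $c_0,c_1$ are critical, and they have no common vertex. Let $\mathcal B$ be the set of barrier points. At such a point we label the cycles so that $\alpha_{c_1}\geq\alpha_{c_0}$, choose vertices $o_i$ of $c_i$, and define
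\begin{equation}\label{params}
\kappa:=\dd_z(o_0,o_1)+\dd_z(o_1,o_0),\qquad q:=\alpha_{c_1}/\alpha_{c_0}\geq1,\qquad
\gamma:=\nabla S_{c_0c_1}^\top\bar a\,\nabla S_{c_0c_1}.
\end{equation}
Thus $\kappa$ is the least weight of a closed walk that meets both cycles. Such a walk contains a noncritical cycle, so $\kappa>0$. The three functions are bounded and continuous on $\mathcal B$.

Let $\bar X$ be a weak solution, starting at $x_0$, of the equation with drift $b_{c^*}$ and diffusion matrix $a_{c^*}$. It is an optimal state for the limit equation. Let $L^{cc'}$ be the symmetric local time at zero of $S_{cc'}(t,\bar X(t))$, normalized by $d|S|=\operatorname{sgn}(S)dS+dL$. Define finite measures on $Q$ by
\[
\nu_{cc'}(A):=\E\int_0^T\one_A(t,\bar X(t))dL^{cc'}(t),\qquad
\nu:=\sum_{\{c,c'\}}\one_{\{G_c=G_{c'}=0\}}\,\nu_{cc'},
\]
where the sum runs over unordered pairs of distinct cycles. Our transversality assumption involves only the limit problem.

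\vspace{1mm}
\textbf{(A3)} (i) There is $\theta_0>0$ such that $|\nabla S_{cc'}|\geq\theta_0$ whenever $c\neq c'$, $t<T$ and $G_c\vee G_{c'}\leq\theta_0$.

(ii) $\nu$-almost every point is a connected point or a barrier point.
\vspace{1mm}

Part (ii) holds, for example, if three cycles are critical at one point only at finitely many times.

Throughout, $\eps:=\delta^{1/3}$. For a random set of times $I$ and a Borel set $A\subset Q$, put
\[
\ell(I):=\frac1{2\eps}\sum_{\{c,c'\}}\E\int_I\one_{\{G_c\vee G_{c'}\leq\eps\}}(Z)\,d\qv{S_{cc'}},\qquad
\nu^\delta(A):=\ell(\{t:Z(t)\in A\}).
\]
Let $\Phi_\theta$ be the even function with $\Phi_\theta(0)=0$ and $\Phi_\theta''=\theta^{-1}\one_{[-\theta,\theta]}$. It\^o's formula for $\Phi_\theta(S_{cc'})$ gives $\E\int_0^T\one_{\{|S_{cc'}|\leq\theta\}}d\qv{S_{cc'}}\leq C\theta$. Under \textbf{(A3)}(i) we conclude that, for all $\theta>0$ and small $\delta$,
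\begin{equation}\label{occ}
\ell([0,T))\leq C,\qquad \E\int_0^T\one_{\{\Gamma\leq\theta\}}(Z)dt\leq C\theta,\qquad
\E\int_I\one_{\{\Gamma\leq\eps\}}(Z)dt\leq C\eps\,\ell(I).
\end{equation}

The bound on $\mathcal R$ in (\ref{regret}) is larger than $\delta^{2/3}$, and a control can indeed profit from its correlation with $X(t)-X(t-\delta)$. Under transversality, however, a good control is almost always known one delay in advance.

\begin{mylem}\label{lem-cross}
Let \textbf{(A3)}(i) hold. If a family of controls satisfies $\mathcal J=O(\delta^{1/2})$, then $\E\int_0^T\mathcal R(t)dt=O(\delta^{11/16})=o(\eps^2)$.
\end{mylem}

\begin{proof}
The interval $[0,\delta]$ contributes $O(\delta)$. For $t\geq\delta$, let $\Delta$ denote the increment over $[t-\delta,t]$. Taylor's formula gives $\mathcal R(t)=P_{e(t)}(Z(t))\cdot\Delta X+O(|\Delta X|^2)$, where $P_e$ is affine in $(\nabla V,\nabla^2V)$ with $C_b^\infty$ coefficients. By Lemma \ref{lem-reg} and (\ref{incr}), $\E\int_\delta^T|\Delta P_e(Z)|^2dt\leq C\delta^{1/2}$.

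Let $\hat e(t)$ be the edge of $c^*(Z(t-\delta))$ that starts at $v(t-\delta)$, or a fixed edge if there is none. It is $\mathcal F_{t-\delta}$-measurable. Let $\theta=\delta^{1/4}$. If $\Gamma(Z(t))>\theta$ and $\max_c|\Delta G_c(Z)|<\theta$, then $c^*(Z(t))=c^*(Z(t-\delta))$. If moreover $e(t)\neq\hat e(t)$, then $H^*_{e(t)}(Z(t))\geq\theta/C$ by (\ref{coercive}). Hence (\ref{occ}) and (\ref{incr}) give
\[
\E\int_\delta^T\one_{\{e(t)\neq\hat e(t)\}}dt\leq C\big(\theta+\delta\theta^{-2}+\mathcal J\theta^{-1}\big)=O(\delta^{1/4}).
\]
Since $\E|\Delta X|^4\leq C\delta^2$, H\"older's inequality shows that replacing $P_{e(t)}(Z(t))$ by $P_{\hat e(t)}(Z(t-\delta))$ costs $O(\delta^{3/16}\delta^{1/2}+\delta^{1/4}\delta^{1/2})$. What remains is $O(\delta)$, because $|\E[\Delta X|\mathcal F_{t-\delta}]|\leq C\delta$.
\end{proof}

\begin{mylem}\label{lem-conv}
Let \textbf{(A3)}(i) hold, and let a family of controls satisfy $\mathcal J\to0$. For bounded $\chi\geq0$,
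\begin{align*}
\limsup_{\delta\to0}\int\chi\,d\nu^\delta&\leq\int\chi\,d\nu\quad\mbox{if $\chi$ is upper semicontinuous},\\
\liminf_{\delta\to0}\int\chi\,d\nu^\delta&\geq\int_{\mathcal B}\chi\,d\nu\quad\mbox{if $\chi$ is continuous}.
\end{align*}
\end{mylem}

\begin{proof}
The measures $\Pi_e^\delta(A):=\E\int_0^T\one_A(Z(t))\one_{\{e(t)=e\}}dt$ are bounded in the dual of $\mathbb L$. Let $(\Pi_e)$ be a weak limit point, and let $\Pi=\sum_e\Pi_e$. By (\ref{occ}), $\Pi(\Gamma=0)=0$. Since $\mathcal J\to0$, (\ref{coercive}) shows that $\Pi_e$ is carried by $\{z:e\in c^*(z)\}$. Lemma \ref{lem-tel}, for smooth $D$, shows that at every vertex the incoming and outgoing measures $\Pi_e$ have the same sum. Therefore $\Pi_e=|c^*|^{-1}\one_{\{e\in c^*\}}\Pi$.

In the drift terms of It\^o's formula we may replace $X(t-\delta)$ by $X(t)$ in the coefficients, with an error $o(1)$. Indeed, the differences are bounded and tend to zero in measure, and the other factors are uniformly integrable. For $\psi\in W^{1,2}_{n+1}(Q)$ with $\psi(T,\cdot)=0$, we obtain $-\psi(0,x_0)=\int\mathcal L_{c^*}\psi\,d\Pi$. The occupation measure of $(t,\bar X(t))$ satisfies the same identity, so it equals $\Pi$ by Proposition \ref{pro-lin}. Thus $\Pi^\delta_e$ converges as $\delta\to0$. It\^o's formula for smooth functions now shows that $X(T)\to\bar X(T)$ in law.

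Fix $S=S_{cc'}$, and put $\nu_{cc'}^\delta(A):=(2\eps)^{-1}\E\int_0^T\one_{A\cap\{|S|\leq\eps\}}(Z)d\qv S$. For $\chi\in C_b^\infty(Q)$,
\[
\int\chi\,d\nu^\delta_{cc'}=\E\big[(\chi\Phi_\eps(S))(Z(t))\big]_{t=0}^{t=T}
-\sum_e\int\Big[\Phi_\eps(S)\mathcal L_e\chi+\Phi_\eps'(S)\big(\chi\mathcal L_eS+\nabla\chi^\top a_e\nabla S\big)\Big]d\Pi_e^\delta+o(1).
\]
The last integrand converges in $\mathbb L$ to the same expression with $|S|$ and $\operatorname{sgn}S$. By Tanaka's formula, the right side tends to $\int\chi\,d\nu_{cc'}$. So $\nu^\delta_{cc'}\to\nu_{cc'}$ weakly.

For the first assertion, apply the portmanteau theorem to $\chi\one_{\{G_c\vee G_{c'}\leq\theta\}}$ and let $\theta\to0$. For the second, note that near a barrier point $G_{c_0}\vee G_{c_1}=|S_{c_0c_1}|$, while the other $G_c$ stay away from zero. There $\nu=\nu_{c_0c_1}$, and $\nu^\delta=\nu^\delta_{c_0c_1}$ for small $\delta$. Hence $\nu^\delta\to\nu$ vaguely on an open set containing $\mathcal B$.
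\end{proof}

\section{The cell problem}

Near a barrier point, suppose that a fraction $m$ of the lattices $t+\delta\mathbf Z$ follows $c_1$ and the rest follows $c_0$. The share of $c_1$ in the quadratic variation, and the resulting running cost, are described by
\[
\mu(m):=\frac{qm}{1+(q-1)m},\qquad f(s,m):=\mu(m)s^-+(1-\mu(m))s^+ ,
\]
where $s$ is the rescaled switching function. Changes of $m$ will be charged in proportion to their size. In this section we construct a verification function for this problem. The inverse of $\mu(\cdot)$ is $\mm(\mu):=\mu/(q-(q-1)\mu)$.

\begin{mylem}\label{lem-ode}
For $q\geq1$ there is a unique pair of positive continuous functions $R,\rho$ on $[0,1]$ with
\begin{equation}\label{ode}
\mu\rho(\mu)^2=\int_0^\mu R(\xi)^2d\xi,\qquad \mu\rho(\mu)^3+\int_0^\mu R(\xi)^3d\xi=2\mm(\mu).
\end{equation}
They are $C^1$ and nondecreasing, and $\rho\leq R$. The number $\Theta(q):=\rho(1)^2$ depends continuously on $q$. We have $\Theta(1)=1$, and $q^{-2/3}<\Theta(q)<1$ for $q>1$.
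\end{mylem}

\begin{proof}
Differentiation shows that (\ref{ode}) is equivalent to
\begin{equation}\label{ode2}
2\mu\rho\rho'=R^2-\rho^2,\qquad (R+\rho)^2(2R-\rho)=4\mm',\qquad \rho(0)=R(0)=g(0),
\end{equation}
where $g:=(\mm')^{1/3}$. The middle expression equals $2R^3+3\rho R^2-\rho^3$, which increases in $R>0$. So the middle equation defines an analytic function $R^2=\Psi(\rho^2,\mu)$, and $R>\rho$ exactly when $\rho<g$. The function $y=\rho^2$ must solve
\[
y(\mu)=\int_0^1\Psi(y(\xi\mu),\xi\mu)d\xi .
\]
At $(y,\mu)=(g(0)^2,0)$ we have $\Psi=y$ and $\Psi_y=0$. Hence the right side is a contraction near the constant $g(0)^2$, both for continuous functions on a short interval and for analytic functions on a small disc. This gives a unique local solution, which is analytic and depends continuously on $q$. For $\mu>0$, (\ref{ode2}) is a regular differential equation. If $q=1$, the solution is $R=\rho=1$.

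Let $q>1$, so that $g'>0$ and $\mm'''>0$. Differentiating (\ref{ode2}) gives $R'(0)=g'(0)=2\rho'(0)$, and so $\rho<g$ for small $\mu>0$. At a first later contact of $\rho$ with $g$ we would have $\rho'=0<g'$, which is impossible. Thus $\rho<g$, $\rho<R$ and $\rho'>0$ for $\mu>0$, and the solution exists on $[0,1]$. Next,
\[
6R(R+\rho)R'=4\mm''-\frac{3(R^2-\rho^2)^2}{2\mu\rho}.
\]
The right side is positive near $0$. At a first zero, $R'=0$ and $\rho'>0$ would make its derivative positive, which is impossible. Hence $R'>0$.

Finally, $\rho(1)>\rho(0)=q^{-1/3}$. Jensen's inequality gives $\int_0^1R^3>\rho(1)^3$, so (\ref{ode}) at $\mu=1$ yields $\rho(1)<1$.
\end{proof}

For $k>0$ put
\begin{equation}\label{thresholds}
r:=(3k/4)^{1/3},\quad s_+(m):=rR(\mu(m)),\quad s_-(m):=r\rho(\mu(m)),\quad \hat\lambda:=\tfrac12\Theta(q)r^2 .
\end{equation}
We say that $(s,m)$ is in the {\it waiting region} if both of the following hold: $s>-s_-(m)$ or $m=0$; and $s<s_+(m)$ or $m=1$.

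\begin{mylem}\label{lem-cell}
There is a bounded continuous function $Y$ on $\R\times[0,1]$ with the following properties.

(a) $Y_s$ is Lipschitz in $s$, uniformly in $m$, and vanishes for $|s|\geq1+s_+(1)$.

(b) $|Y(s,m)-Y(s,m')|\leq\frac k2|m-m'|$.

(c) For each $m$ and almost every $s$, $\ \frac12Y_{ss}+f\geq\frac{\hat\lambda}2\one_{\{|s|\leq1\}}$, with equality in the waiting region.

(d) If $s\leq-s_-(m)$, then $Y(s,0)-Y(s,m)=-\frac k2m$. If $s\geq s_+(m)$ and $m'>m$, then $Y(s,m')-Y(s,m)\leq-\frac k2(m'-m)+C(m'-m)^3$.
\end{mylem}

\begin{proof}
Let $\Xi(s,\mu):=\{\xi\in[0,1]:\xi\leq\mu\mbox{ or }R(\xi)\leq s\}$, and define
\[
W(s,\mu):=\begin{cases}\frac23\mm(\mu),&s\leq-\rho(\mu),\\[1mm]
-\frac23\mm(\mu)+\frac13\displaystyle\int_{\Xi(s,\mu)}(s-R(\xi))^2(s+2R(\xi))d\xi,&s\geq-\rho(\mu).\end{cases}
\]
The integrand is $s^3-3R^2s+2R^3$. By (\ref{ode}), the two expressions and their $s$-derivatives agree at $s=-\rho(\mu)$. The integrand has a double zero at $s=R(\xi)$, so $W_s$ is locally Lipschitz in $s$ and $W_{ss}=2s|\Xi(s,\mu)|$ for almost every $s>-\rho(\mu)$. It follows that $W_{ss}\geq2\mu s$ almost everywhere. Equality holds for $-\rho(\mu)<s<R(\mu)$. It also holds to the left of this interval if $\mu=0$, and to the right of it if $\mu=1$.

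For $s>-\rho(\mu)$ we have
\begin{equation}\label{Wmu}
W_\mu+\tfrac23\mm'=\tfrac13(s-R(\mu))^2(s+2R(\mu))\one_{\{s<R(\mu)\}}.
\end{equation}
The right side decreases in $s$ on $[-\rho,R]\subset[-R,R]$. By (\ref{ode2}) it goes from $\frac43\mm'$ to $0$. Thus $|W_\mu|\leq\frac23\mm'$ in both regions. Now set
\[
Y(s,m):=r^3W(s/r,\mu(m))-\tfrac13(s^+)^3+\hat\lambda\big(s+\Phi_1(s)\big).
\]
Since $f=s^+-\mu(m)s$ and $\frac23r^3=\frac k2$, we obtain (b), (c) and the first part of (d). For the second part, note that the right side of (\ref{Wmu}) is $O((m'-m)^2)$ between $\mu(m)$ and $\mu(m')$, because $R$ is Lipschitz.

For $s\leq-1-s_+(1)$ we have $Y_s=0$. For $s\geq1+s_+(1)$ we have $Y_s=-r^2\int_0^1R^2+2\hat\lambda=0$. This proves (a) and the boundedness of $Y$.
\end{proof}

\section{Feedback controls and the two-thirds law}

For a cycle $c$, choose a map $N_c:\U\to\U$ that sends each vertex of $c$ to its successor and whose orbits all enter $c$. Fix a vertex $o$ of $c$. Let $D_c(z,w)$ be a constant plus the sum of $H_e(z)-H_c(z)$ along the orbit of $w$ up to its first visit to $o$. Then $D_c(\cdot,w)\in\mathcal D$ and
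\begin{equation}\label{bias}
H^{D_c}_{(w,N_cw)}=H_c\quad\mbox{for all }w\in\U .
\end{equation}
All our feedbacks have the form
\begin{equation}\label{feedback}
v(t)=N_{\cc(t)}(v(t-\delta)),
\end{equation}
where $\cc(t)$ is an adapted {\it target cycle}. Suppose that (\ref{feedback}) is used on a window $I$, and let $\cc$ be constant outside $I$. Lemma \ref{lem-tel} with $\xi=(\cc,v)$, together with (\ref{bias}), gives
\begin{equation}\label{switch}
\E\int_IH_{e(t)}(Z)dt=\E\int_I\Big[H_{\cc(t)}(Z)+\big(D_{\cc(t)}-D_{\cc(t-\delta)}\big)(Z(t),v(t-\delta))\Big]dt+O(\delta).
\end{equation}
So a change of target acts as a switching cost of order $\delta$.

If $c$ is critical at $z_0$, we can {\it fit $N_c$ to $z_0$} as follows. Call an edge tight if $H_e^D(z_0)=0$ for $D=\dd_{z_0}(\cdot,o)$. The edges of $c$ are tight, and every vertex is joined to $o$ by a tight path. For $w$ outside $c$, let $N_cw$ be the next vertex on a tight path to $c$ with the fewest edges. Then $D_c(z_0,\cdot)=\dd_{z_0}(\cdot,o)+\mathrm{const}$. For two vertices $o,o'$, the triangle inequality gives
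\begin{equation}\label{osc}
-\dd_{z_0}(o,o')\leq\dd_{z_0}(w,o)-\dd_{z_0}(w,o')\leq\dd_{z_0}(o',o),
\end{equation}
with equality on the left for $w=o$ and on the right for $w=o'$. We use this to choose the constants.

$\bullet$ At a connected point, any two vertices of critical cycles lie on a closed walk of weight zero. So we can make $D_c(z_0,\cdot)$ the same for all critical $c$.

$\bullet$ At a barrier point, we can arrange that
\begin{equation}\label{phase}
p(w):=\tfrac12+\kappa^{-1}(D_{c_0}-D_{c_1})(z_0,w)\in[0,1],\qquad p=i\mbox{ on }c_i .
\end{equation}
Here $p$ is constant on $c_i$ because $H^{D_{c_0}}(z_0)$ and $H^{D_{c_1}}(z_0)$ are nonnegative and have sum zero over $c_i$, so both vanish on its edges.

\vspace{1mm}
We use two rules for the target. Each is restarted at the beginning of every interval of the window.

\vspace{1mm}
{\bf Simple rule with threshold $\theta$.} Start with $\cc=c^*(Z)$. Whenever $G_\cc(Z(t))$ reaches $\theta$, replace $\cc$ by $c^*(Z(t))$.

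\vspace{1mm}
{\bf Staggered rule with $N$ steps, at a barrier point $z_0$.} Take the thresholds (\ref{thresholds}) with $q=q(z_0)$ and $k=\kappa(z_0)\gamma(z_0)$, and let $s(t):=S_{c_0c_1}(Z(t))/\eps$. A level $\hat m(t)\in\{0,\frac1N,\dots,1\}$ starts at $0$. It is raised by $\frac1N$, repeatedly if necessary, whenever $\hat m<1$ and $s\geq s_+(\hat m)$. It is reset to $0$ whenever $\hat m>0$ and $s\leq-s_-(\hat m)$. The target is $c_1$ if the fractional part of $t/\delta$ is less than $\hat m(t)$, and $c_0$ otherwise. The maps $N_{c_i}$ are fitted to $z_0$.

\vspace{1mm}
Both rules define admissible controls. One solves (\ref{state}) from one switching time to the next, and these times cannot accumulate because the paths are continuous.

In the rest of this section, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ with everything else fixed. Constants written as $C$ do not depend on $\eta$, $z_0$ or $I$.

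\begin{mylem}\label{lem-simple}
Let the simple rule be used on a window $I$, and let $\mathcal N$ be the number of its switches. Suppose that $|D_c-D_{c'}|(Z(t),\cdot)\leq\varpi$ on $I$ for all targets $c,c'$ that are used. Then
\begin{gather}
\E\int_IH_{e(t)}(Z)dt\leq C\theta\,\E\int_I\one_{\{\Gamma\leq\theta\}}(Z)dt+\varpi\delta\,\E\mathcal N+O(\delta),\label{simple1}\\
\theta\,\E\mathcal N\leq\sum_c\E\int_I|dA^{G_c}|.\label{simple2}
\end{gather}
If \textbf{(A3)}(i) holds and $\theta=\eps$, then also $\eps\,\E\mathcal N\leq C\ell(I)+o(1)$.
\end{mylem}

\begin{proof}
We always have $G_\cc\leq\theta$, and $G_\cc>0$ implies $\Gamma\leq\theta$. Each switch makes $\cc(t)\neq\cc(t-\delta)$ for a time at most $\delta$. So (\ref{simple1}) follows from (\ref{switch}). While a target is held, $G_\cc$ moves from $0$ to a nonnegative value, which is $\theta$ if a switch follows. Summing these increments gives (\ref{simple2}).

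Likewise, $\sum_{c'}(S_{\cc c'}^+)^2$ starts from $0$ and is at least $\theta^2$ at a switch. Also $S_{\cc c'}>0$ implies $S_{\cc c'}\leq\theta$ and $\Gamma\leq\theta$. For $\theta=\eps$, It\^o's formula yields
\[
\eps^2\E\mathcal N\leq C\,\E\int_I\one_{\{\Gamma\leq\eps\}}dt+2\eps\sum_{c,c'}\E\int_I\one_{\{\Gamma\leq\eps\}}|dA^{S_{cc'}}|.
\]
By (\ref{occ}) and uniform integrability, the right side is at most $C\eps\ell(I)+o(\eps)$.
\end{proof}

Under \textbf{(A3)}(i), define
\begin{equation}\label{lambda}
\lambda:=\frac{\Theta(q)}{2\gamma^{1/3}}\Big(\frac{3\kappa}4\Big)^{2/3}\ \mbox{ on }\mathcal B,\qquad
\lambda:=0\ \mbox{ on }Q\setminus\mathcal B,\qquad \Lambda:=\int_Q\lambda\,d\nu .
\end{equation}
The function $\lambda$ is bounded, and it is continuous on $\mathcal B$. It equals $\hat\lambda/\gamma$ for $k=\kappa\gamma$. Since $q$ and $\kappa\gamma$ are bounded, there is a number $s_*$ with $s_*\geq1+s_+(1)$ at all barrier points. Let $\zeta(s):=1\wedge(s_*+1-|s|)^+$. Lemma \ref{lem-cell}(c) remains true with $\zeta f$ in place of $f$. Put
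\[
\mathsf t(I):=\eps^{-1}\E\int_I\one_{\{\Gamma\leq(s_*+1)\eps\}}(Z)dt .
\]
This is additive in $I$, and $\ell(I)\leq C\mathsf t(I)\leq C$.

\begin{mylem}\label{lem-barrier}
Let \textbf{(A3)}(i) hold, and let $z_0\in\mathcal B$ and $0<\eta<\frac12$. For every sufficiently small ball $O$ centered at $z_0$, and every window $I$ on which $Z(t)\in O$, the following hold.

(i) If the controls satisfy $\mathcal J=O(\eps^2)$, then
\[
\eps^{-2}\E\int_IH_{e(t)}(Z)dt\geq\lambda(z_0)\ell(I)-C\eta\,\mathsf t(I)-o(1).
\]

(ii) If the staggered rule is used on $I$, with a fixed $N\geq N(z_0,\eta)$, then
\[
\eps^{-2}\E\int_IH_{e(t)}(Z)dt\leq\lambda(z_0)\ell(I)+C\eta\,\mathsf t(I)+o(1).
\]
\end{mylem}

\begin{proof}
Write $S=S_{c_0c_1}$ and $s(t)=S(Z(t))/\eps$, and let $\kappa,q,\gamma,\lambda$ be the values at $z_0$. Take $O$ so small that $G_c$ stays away from zero on $O$ for $c\neq c_0,c_1$. Then on $O$,
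\[
H_{c_0}=\alpha_{c_0}S^+,\qquad H_{c_1}=\alpha_{c_1}S^-,\qquad\Gamma\leq|S| .
\]
We also require that $\alpha_e$ and $\nabla S^\top\bar a\nabla S$ stay within a factor $1\pm\eta$ of their values at $z_0$.

{\it Step 1: averaging over the lattices.} Let $\iota(\cdot)$ be an adapted $[0,1]$-valued process, and put $m(t):=\delta^{-1}\int_{t-\delta}^t\iota(\tau)d\tau$. Call $t\in I$ regular if $\iota(t)=\iota(t-\delta)\in\{0,1\}$ and $e(t)\in c_{\iota(t)}$. Let $\mathcal E$ be the set of the other times in $I$, and assume that $\E|\mathcal E|=O(\eps^2)$. We claim that
\begin{equation}\label{average}
\bigg|\E\int_I\zeta(s)\big[\iota H_{c_1}+(1-\iota)H_{c_0}\big]dt-\frac\eps\gamma\E\int_I\zeta(s)f(s,m)d\qv S\bigg|\leq C\eta\eps^2\mathsf t(I)+o(\eps^2).
\end{equation}
Let $\phi(s,m)$ be Lipschitz with compact support, and let $F(t):=\one_I(t)\phi(s(t),m(t))$. Then
\begin{equation}\label{shift}
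\sup_{0\leq\tau\leq\delta}\E\int_\R|F(t+\tau)-F(t)|dt=o(\eps).
\end{equation}
Indeed, the endpoints of $I$ contribute $O(\delta)$. The variation of $m$ contributes $O(\eps^2)$, since $|m'|\leq\delta^{-1}\one_{\mathcal E}$ on $I$. The part $A^S$ contributes $O(\delta/\eps)$. The part $M^S$ matters only where $F(t)$ or $F(t+\tau)$ is nonzero, a set of expected measure $O(\eps)$ by (\ref{occ}). By H\"older's inequality it contributes $O(\eps^{-1}\eps^{3/4}\delta^{1/2})=O(\eps^{5/4})$.

Let $e^+$ follow $e$ on $c_i$. If $t$ and $t+\delta$ are regular, then $e(t)=e$ if and only if $e(t+\delta)=e^+$. By (\ref{shift}), the numbers $\E\int F\one_{\{e(t)=e\}}dt$, $e\in c_i$, therefore agree up to $o(\eps)$. For $i=1$ their sum is $\E\int F\iota\,dt+o(\eps)$. This equals $\E\int Fm\,dt+o(\eps)$, by Fubini's theorem and (\ref{shift}). With $m_1=m$ and $m_0=1-m$, we thus have
\begin{equation}\label{equi}
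\E\int F\one_{\{e(t)=e\}}dt=|c_i|^{-1}\E\int Fm_i\,dt+o(\eps),\qquad e\in c_i,\ i=0,1 .
\end{equation}
In (\ref{average}), freeze $\alpha_{c_i}$ at $z_0$ and replace $d\qv S$ by $\gamma\alpha_{e(t)}(z_0)dt$. This costs $C\eta\eps^2\mathsf t(I)$, plus $O(\eps\delta^{1/2})$ for the state delay in $d\qv S$. By (\ref{equi}) and the definition of $\mu(m)$, both terms then equal
\[
\eps\,\E\int_I\zeta(s)\big[m\,\alpha_{c_1}(z_0)s^-+(1-m)\alpha_{c_0}(z_0)s^+\big]dt+o(\eps^2).
\]
This proves (\ref{average}).

{\it Step 2: It\^o's formula.} Let $Y$ be given by Lemma \ref{lem-cell} with $k=\kappa\gamma$. Let $\hat m$ be an adapted piecewise constant $[0,1]$-valued process of integrable variation. Apply It\^o's formula to $\delta\gamma^{-1}Y(s,\hat m)$ on the intervals of $I$. The boundary terms are $O(\delta)$. The term containing $dA^S$ is at most a constant times $\eps^2\E\int_I\one_{\{|S|\leq s_*\eps\}}|dA^S|$. This is $o(\eps^2)$ by (\ref{occ}) and uniform integrability. So, uniformly in $\hat m$,
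\begin{equation}\label{ito}
\frac\eps{2\gamma}\E\int_IY_{ss}(s,\hat m)d\qv S+\frac\delta\gamma\E\sum\Delta Y=o(\eps^2),
\end{equation}
where the sum runs over the jumps of $\hat m$ in $I$. Note that $\frac{\eps\hat\lambda}{2\gamma}\E\int_I\one_{\{|s|\leq1\}}d\qv S=\eps^2\lambda\ell(I)$ for small $\delta$.

{\it Step 3: proof of (i).} With $D_{c_0},D_{c_1}$ and $p$ as in (\ref{phase}), define
\[
D(z,w):=\frac{1-\eta}2(D_{c_0}+D_{c_1})(z_0,w)+\eta D^*(z_0,w)+\sum_{i=0,1}\one_{\{w\in c_i\}}\big[D_{c_i}(z,w)-D_{c_i}(z_0,w)\big].
\]
The weights $H^D(z_0)$ are nonnegative, so they vanish on $c_0$ and $c_1$. By (\ref{bias}) and the disjointness of the cycles, $H_e^D=H_{c_i}$ for $e\in c_i$, at every $z$.

Let $e=(w,v)$ be any other edge. At $z_0$, the numbers $H_e^{D_{c_0}}$ and $H_e^{D_{c_1}}$ are nonnegative and differ by $\kappa(p(v)-p(w))$. Also $H_e^*(z_0)>0$ by (\ref{coercive}). For small $O$, it follows that $H^*_e$ stays away from zero on $O$, and
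\[
H_e^D\geq(1-\eta)\tfrac\kappa2|p(v)-p(w)|\quad\mbox{on }O.
\]
Take $\iota(t):=p(v(t))$. Then $\mathcal E=\{t\in I:e(t)\notin c_0\cup c_1\}$, and $\E|\mathcal E|=O(\mathcal J)=O(\eps^2)$. Since $\delta m'(t)=\iota(t)-\iota(t-\delta)$, Lemma \ref{lem-tel} gives
\begin{equation}\label{lower}
\E\int_IH_{e(t)}dt\geq(1-\eta)\,\E\int_I\Big\{\zeta(s)\big[\iota H_{c_1}+(1-\iota)H_{c_0}\big]+\frac{\kappa\delta}2|m'|\Big\}dt-O(\delta).
\end{equation}
Apply (\ref{ito}) to $m$ sampled on a deterministic grid. Use Lemma \ref{lem-cell}(b),(c), and let the mesh tend to zero. This yields
\[
\frac\eps\gamma\E\int_I\zeta(s)f(s,m)d\qv S+\frac{\kappa\delta}2\E\int_I|m'|dt\geq\eps^2\lambda\ell(I)-o(\eps^2).
\]
Together with (\ref{average}) and (\ref{lower}), this proves (i).

{\it Step 4: proof of (ii).} Now let $\hat m$ be the level of the staggered rule, and define $\iota(t)\in\{0,1\}$ by $\cc(t)=c_{\iota(t)}$. Each reset completes a downcrossing of $[-\eps s_-(0),\eps s_+(0)]$ by $S(Z)$. By Lemma \ref{lem-D}, the expected number of these is $O(1/\eps)$. The same then holds for the number of all jumps of $\hat m$.

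If $\hat m$ has been constant for a time $(|\U|+1)\delta$ within one interval of $I$, then $t$ is regular and $m(t)=\hat m(t)$. So $\mathcal E$ and $\{t\in I:m\neq\hat m\}$ have expected measure $O(\eps^2)$. Hence (\ref{average}) holds, also with $\hat m$ in place of $m$.

Let $\operatorname{Var}$ be the sum of the jump sizes of $\hat m$ in $I$. Within an interval of $I$, the number of changes of $\iota$ along the lattice $\delta(\xi+\mathbf Z)$ is at most the number of times that $\hat m$ crosses $\xi$. Integrating over $\xi\in(0,1)$ gives
\[
\E\int_I|\iota(t)-\iota(t-\delta)|dt\leq\delta\,\E\operatorname{Var}+O(\delta).
\]
By (\ref{phase}), $|D_{c_0}-D_{c_1}|\leq(1+\eta)\kappa/2$ on a small ball $O$. Also $H_{\cc(t)}=0$ when $|s|>s_*$. So (\ref{switch}) and (\ref{average}) give
\[
\E\int_IH_{e(t)}dt\leq\frac\eps\gamma\E\int_I\zeta(s)f(s,\hat m)d\qv S+(1+\eta)\frac{\kappa\delta}2\E\operatorname{Var}+C\eta\eps^2\mathsf t(I)+o(\eps^2).
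\]
Between jumps, $(s,\hat m)$ is in the waiting region. By Lemma \ref{lem-cell}(d), every jump has $\Delta Y\leq-(1-\eta)\frac k2|\Delta\hat m|$ if $N$ is large. Thus (\ref{ito}) yields
\[
\frac\eps\gamma\E\int_I\zeta(s)f(s,\hat m)d\qv S+(1-\eta)\frac{\kappa\delta}2\E\operatorname{Var}\leq\eps^2\lambda\ell(I)+o(\eps^2).
\]
The last two inequalities prove (ii).
\end{proof}

We can now prove the main result.

\begin{mythm}\label{thm-main}
Let \textbf{(A2)} hold, and let $V$ solve (\ref{HJB}).

(a) We have $|V_\delta-V(0,x_0)|\leq C\delta^{1/2}$.

(b) If \textbf{(A3)} also holds, then, with $\Lambda$ given by (\ref{lambda}),
\[
V_\delta=V(0,x_0)+\Lambda\delta^{2/3}+o(\delta^{2/3}).
\]
For each $\eta\in(0,\frac12)$, a feedback (\ref{feedback}) composed of simple and staggered rules has cost at most $V(0,x_0)+(\Lambda+C\eta)\delta^{2/3}+o(\delta^{2/3})$.

(c) Under \textbf{(A3)}, every family of controls with $J_\delta-V_\delta=O(\delta^{2/3})$ satisfies
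\[
\E\,\big|\big\{t\in[0,T]:(v(t-\delta),v(t))\mbox{ is not an edge of }c^*(t,X(t))\big\}\big|=O(\delta^{1/3}).
\]
\end{mythm}

\begin{proof}
(a) The lower bound follows from (\ref{regret}) and (\ref{coercive}). For the upper bound, use the simple rule on $[0,T)$ with $\theta=\delta^{1/2}$ and any fixed maps $N_c$. Then apply (\ref{simple1}), (\ref{simple2}) and (\ref{regret}).

(b) {\it Localization.} Fix $\eta$. By \textbf{(A3)}(ii) and inner regularity, there is a set $K$ with $\nu(Q\setminus K)<\eta$ that is the union of a compact set of barrier points and a compact set of connected points. The function $\lambda$ is continuous on $K$. Extend $\lambda|_K$ to a continuous function $\chi$ on $Q$ with $0\leq\chi\leq\sup\lambda$.

Cover $K$ by open balls $O_1,\dots,O_J$, with centers $z_j\in K$, on which $|\chi-\lambda(z_j)|\leq\eta$. If $z_j\in\mathcal B$, take $O_j$ small enough for Lemma \ref{lem-barrier}. If $z_j$ is connected, fit the maps $N_c$ to $z_j$. In this case take $O_j$ so small that only cycles critical at $z_j$ can be critical in $O_j$, and that $|D_c-D_{c'}|\leq\eta^2$ on $O_j$ for these cycles.

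Let $O_0:=\{z:\operatorname{dist}(z,K)>r_0\}$, where $r_0>0$ is so small that the balls cover the closed $2r_0$-neighborhood of $K$. There is $r_1>0$ such that every closed ball of radius $r_1$ in $Q$ lies in one of $O_0,\dots,O_J$. Put $\tau_0=0$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $|Z-Z(\tau_i)|=r_1$, or $T$ if there is none. Assign $[\tau_i,\tau_{i+1})$ to the first $j$ such that $O_j$ contains the closed ball of radius $r_1$ around $Z(\tau_i)$. Since $b$ and $\sigma$ are bounded, $\E\sum_i|Z(\tau_{i+1})-Z(\tau_i)|^2\leq C$. So we have partitioned $[0,T)$ into windows $I_0,\dots,I_J$, with $Z\in O_j$ on $I_j$.

For any family of controls with $\mathcal J\to0$ we claim that
\begin{equation}\label{cover}
\limsup_{\delta\to0}\ell(I_0)\leq\eta,\qquad
\limsup_{\delta\to0}\Big|\sum_{j=1}^J\lambda(z_j)\ell(I_j)-\Lambda\Big|\leq C\eta .
\end{equation}
The first bound follows from Lemma \ref{lem-conv}, because the closure of $O_0$ does not meet $K$. The sum differs from $\int\chi\,d\nu^\delta$ by at most $C\eta+C\ell(I_0)$. Both $\int\chi\,d\nu$ and $\int_{\mathcal B}\chi\,d\nu$ are within $C\eta$ of $\Lambda$. So Lemma \ref{lem-conv} gives the second bound as well.

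{\it Upper bound.} Construct the control and the windows together, using the following rules.

$\bullet$ On $I_0$, use the simple rule with $\theta=\eps$ and the maps from (a). By Lemma \ref{lem-simple} and (\ref{occ}), this contributes at most $C\eps^2\ell(I_0)+o(\eps^2)$ to $\E\int H_{e(t)}dt$.

$\bullet$ If $z_j$ is connected, use the simple rule on $I_j$ with $\theta=\eta\eps$ and the fitted maps. The bounds (\ref{simple1}) and (\ref{simple2}) are additive in $I$. So these windows together contribute at most $C\theta^2+C\eta^2\delta/\theta+O(\delta)\leq C\eta\eps^2+O(\delta)$.

$\bullet$ If $z_j\in\mathcal B$, use the staggered rule on $I_j$ and apply Lemma \ref{lem-barrier}(ii).

Since $\sum_j\mathsf t(I_j)\leq C$, we obtain
\[
\eps^{-2}\E\int_0^TH_{e(t)}dt\leq\sum_{j=1}^J\lambda(z_j)\ell(I_j)+C\ell(I_0)+C\eta+o(1).
\]
In particular $\mathcal J=O(\eps^2)$, so (\ref{cover}) and Lemma \ref{lem-cross} apply. By (\ref{regret}), the cost of this feedback is at most $V(0,x_0)+(\Lambda+C\eta)\eps^2+o(\eps^2)$.

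{\it Lower bound.} Take any controls with $J_\delta-V_\delta=O(\eps^2)$. The upper bound, (\ref{regret}) and (\ref{coercive}) give $\mathcal J=O(\delta^{1/2})$. Lemma \ref{lem-cross} then gives $\E\int\mathcal R\,dt=o(\eps^2)$, and so in fact $\mathcal J=O(\eps^2)$.

Apply Lemma \ref{lem-barrier}(i) on the windows with $z_j\in\mathcal B$. On the others, replace $H$ by $H^*\geq0$ using Lemma \ref{lem-tel}. With (\ref{cover}), this yields
\[
\liminf_{\delta\to0}\eps^{-2}\big(J_\delta-V(0,x_0)\big)\geq\Lambda-C\eta .
\]
Choosing controls with $J_\delta\leq V_\delta+\delta$ and letting $\eta\to0$ proves (b).

(c) We have just seen that $\mathcal J=O(\eps^2)$. By (\ref{coercive}) and (\ref{occ}), the expected measure in question is at most $\E\int_0^T\one_{\{\Gamma\leq\eps\}}dt+C\mathcal J/\eps=O(\eps)$.
\end{proof}

\begin{Remark}
(1) The maximum conditions of \cite{MS21} and \cite{MSWZ} vary $v(t)$ with $v(t\pm\delta)$ fixed, that is, one vertex of the walk at a time. Part (c) identifies the whole walk, outside a small set of times, from the finite dimensional equation (\ref{HJB}). Where $|c^*|>1$, nearly optimal controls must oscillate with period $|c^*|\delta$.

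(2) The exponent in (a) is optimal, so \textbf{(A3)} cannot be dropped from (b). Take $X=B$, $\U=\{-1,1\}$, $l=v\sin(x-y)$ and $h=0$. Then $V=0$, all cycles are critical, and $V_\delta=-T\sqrt{2\delta/\pi}+O(\delta)$.

(3) Suppose that each of $b,a,l$ is the sum of a term free of $v$ and a term free of $w$. Then (\ref{HJB}) is the equation without delay. The critical cycles are exactly the cycles on the vertices with critical loops, so every point is connected and $\Lambda=0$. A diffusion $\sigma$ that is linear in $(v,w)$ need not give such an $a$.
\end{Remark}

\section{A solvable example}

Let $n=d=1$, $\U=\{-1,1\}$ and $\kappa_0>0$. Let $\sigma(v,w):=\sigma_0+\sigma_1v+\sigma_2w$ with $\sigma_0>|\sigma_1|+|\sigma_2|$. Consider
\[
dX(t)=\sigma(v(t),v(t-\delta))dB(t),\qquad
l=\sigma(v,w)^2\Big(\frac1\pi-\frac{v+w}4\sin x\Big)+\frac{\kappa_0}8(v-w)^2,
\]
and let $h$ be periodic with $h''(x)=|\sin x|-2/\pi$. Then \textbf{(A2)} holds. For $V(t,x)=h(x)$, the edge weights are
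\begin{gather*}
H_{(1,1)}=\sigma(1,1)^2(\sin x)^-,\qquad H_{(-1,-1)}=\sigma(-1,-1)^2(\sin x)^+,\\
H_{(w,v)}=\tfrac12\sigma(v,w)^2|\sin x|+\tfrac12\kappa_0\quad\mbox{for }v\neq w.
\end{gather*}
So $V$ solves (\ref{HJB}). The cycle of length two is never close to critical, and the switching function of the two loops is $\pm\sin x$. Hence \textbf{(A3)} holds, $\mathcal B=[0,T)\times\pi\mathbf Z$, and
\[
\kappa=\kappa_0,\qquad\gamma=1,\qquad q=\Big(\frac{\sigma_0+|\sigma_1+\sigma_2|}{\sigma_0-|\sigma_1+\sigma_2|}\Big)^2 .
\]
The limit state solves $d\bar X=(\sigma_0+(\sigma_1+\sigma_2)\operatorname{sgn}\sin\bar X)dB$. Let $L$ be the local time of $\sin\bar X$ at zero. Theorem \ref{thm-main} gives
\[
V_\delta=h(x_0)+\frac{\Theta(q)}2\Big(\frac{3\kappa_0\delta}4\Big)^{2/3}\E L(T)+o(\delta^{2/3}),
\]
and the coefficient is positive.

If $\sigma_1+\sigma_2=0$, then $R=\rho=1$, and the staggered rule is a relay that switches at $\sin X=\pm(3\kappa_0\delta/4)^{1/3}$. If $\sigma_1+\sigma_2>0$, then $R$ is strictly increasing. The rule then uses $v=1$ during a fraction of each period of length $\delta$. This fraction grows with the running maximum of $\sin X$ since the last reset. It drops to zero when $\sin X$ falls to a negative level that depends on the fraction reached.

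\section{Concluding remarks}

When the coefficients couple the control with its delayed value, a short delay need not be a small perturbation. Under \textbf{(A1)}, the limit is a finite dimensional problem whose controls are cycles. Under \textbf{(A2)} and \textbf{(A3)}, passing between disjoint optimal cycles produces the correction $\Lambda\delta^{2/3}$. Both $\Lambda$ and nearly optimal feedbacks are computed from the Bellman equation (\ref{HJB}) and the one-dimensional system (\ref{ode}).

We have not proved the expansion for a controlled diffusion in dimension $n\geq2$. There the switching functions contain second derivatives of $V$, and the proof of Lemma \ref{lem-reg} does not apply. Sharp rates for infinite control domains, the correction term without transversality, and the case of several delays are also left open.

\end{document}
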